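# The minimal penalty for model selection of copula densities, with known marginals and with ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bivariate copula density is modeled as a given starting density plus finitely many products of Legendre polynomials. Among the products of degree at most $m_n\to\infty$ in each variable, those are selected whose squared estimated coefficient reaches a penalty $\Delta_n\to0$. For this rule Kallenberg (2008b) gave sufficient conditions for consistency and for an expected quadratic error $O(n^{-1})$, assuming known marginals. We find the minimal penalty, including its constant. Let $\sigma^2=\pi^{-2}E\{U(1-U)V(1-V)\}^{-1/2}$ be finite. With known marginals the critical penalty is $4\sigma^2n^{-1}\log m_n$, without any growth condition on $m_n$: selection is consistent above this constant and fails below it. With unknown marginals, cell-averaged rank scores and a smooth start, for instance a uniform or Gaussian one, the critical penalty is $4\sigma^2n^{-1}\log\min(m_n,n)$. Above it the rank procedure has, to first order, the expected quadratic error that it would have if the true terms were known, even for $m_n=\infty$. With known marginals and a start in $L_{2+\delta}$ the same holds if $m_n=o(n\sqrt{\Delta_n})$. This range is of the right order when the density stays positive at a corner.

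*Keywords and phrases:* copula, model selection, minimal penalty, Legendre polynomials, contamination family, rank statistics, martingales.

*Mathematics Subject Classification:* 62H12, 62G07, 62G20

## 1 Introduction

A parametric copula seldom captures all the dependence in a data set. Kallenberg (2008a) proposed to correct it by a few products of Legendre polynomials. In Kallenberg (2008b) these products are chosen by the data: the coefficients of degrees $r,s\le m_n$ are estimated, and a term is retained if its squared coefficient is at least $\Delta_n$. Suppose that finitely many terms are present, that the marginals are known and that the starting density is in $L_{2+\delta}$. Theorem 4.1 of that paper shows that the right dimension is selected if
$$n\Delta_n/\log m_n\to\infty,\qquad m_n^2\Delta_n\to0. \tag{1.1}$$
Its Theorem 4.5 gives an expected quadratic error $O(n^{-1})$ if moreover $n\Delta_n\ge(\log n)(\log m_n)$. These conditions are only sufficient, and they force $m_n=o(\sqrt n)$. They also leave out the procedure used in the data example of that paper, which is based on ranks.

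Minimal penalties are well understood in Gaussian models, see Donoho and Johnstone (1994) and Birgé and Massart (2007). For wavelet density estimation from direct observations, Reynaud-Bouret et al. (2011) prove an oracle inequality above a critical constant. They show failure below it for the uniform density and the Haar basis. For ranks, Autin et al. (2010) threshold wavelet coefficients of a bounded copula density. In two dimensions they go up to resolution $(n/\log n)^{1/2}$, with an unspecified, sufficiently large constant in the threshold. Ngounou Bakam and Pommeret (2020) study rank-based Legendre projections without thresholding, and obtain consistency in two dimensions for $m_n^8=o(n)$. We know of no earlier determination of the minimal penalty for the Legendre rule, with or without ranks.

Here we show that, when the quantity $\sigma^2$ in the abstract is finite, (1.1) can be replaced by
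$$\Delta_n\to0,\qquad \liminf_{n\to\infty} n\Delta_n/\log m_n>4\sigma^2,$$
and that $4\sigma^2$ cannot be lowered. Thus $m_n$ may be as large as $e^{o(n)}$. Under a smoothness condition that allows unbounded densities, we prove the same for ranks with cell-averaged scores, with $\min(m_n,n)$ in place of $m_n$. For this rank version the same penalty gives the exact limit of $n$ times the expected quadratic error, whatever $m_n$ is, and $\sigma^2$ may be estimated. With known marginals the expected error behaves differently. One observation close to a corner can destroy the rate $n^{-1}$ once $m_n$ is of larger order than $n\sqrt{\Delta_n}$, although selection is still consistent. All statements concern a fixed true density, and equality with the critical constant is not treated.

The main difficulty lies with ranks. The usual linearization of rank statistics (Ruymgaart et al. (1972)) breaks down for high degrees, because the scores oscillate faster than the ranks fluctuate. For these degrees we condition on one coordinate and write the statistic as a counting process martingale plus a drift. The oscillation of the scores then makes the drift negligible. Counting processes are a classical tool for rank tests, see Aalen (1978). Our lower bounds use the truncated second moment method, familiar from Derrida's (1981) random energy model.

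Section 2 introduces the model and the estimators, and Section 3 the selection rule. The main results are Theorems 4.1 and 4.8 in Section 4. Section 5 applies them to the uniform and the Gaussian start.

## 2 Preliminaries

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with continuous marginal distribution functions, and let $f$ be the density of $(U_i,V_i)=(F_X(X_i),F_Y(Y_i))$. Inner products and $L_p$-norms refer to Lebesgue measure. Positive constants $C,c_0,c_1$ may change from line to line. They may depend on $f$, but not on $n$ or on the degrees. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-c})$ for every $c>0$, uniformly in the degrees involved. We write
$$\bar u=u(1-u),\qquad w(u)=\frac1{\pi\sqrt{\bar u}},\qquad \sigma^2=E\,w(U)w(V)\ge \frac4{\pi^2}.$$

### 2.1 Contamination families

Let $b_r$ be the orthonormal Legendre polynomials on $(0,1)$. Throughout, $f$ and the start $f_0$ are fixed copula densities with
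$$f(u,v)=f_0(u,v)+\sum_{(r,s)\in J}c_{rs}b_r(u)b_s(v). \tag{2.1}$$
Here $J\subset\{1,2,\dots\}^2$ is an unknown finite set with $L$ elements, $c_{rs}\ne0$ on $J$, and $c_{rs}=0$ elsewhere.

We need three classical facts. The first is
$$b_r(u)^2\le\min\{2r+1,\,2w(u)\}. \tag{2.2}$$
The bound $2w$ is the sharp form of Bernstein's inequality, due to Antonov and Holševnikov; see Lorch (1983). Secondly, with $B_r(u)=\int_0^ub_r$,
$$|b_r'(u)|\le Cr(\bar u+r^{-2})^{-3/4},\qquad |b_r''(u)|\le Cr^{9/2},\qquad |B_r(u)|\le C\min\{r^{-1}\bar u^{1/4},\bar u^{3/4}\}. \tag{2.3}$$
These follow from Theorem 7.32.2 of Szegő (1975), Markov's inequality for polynomials, the identity $r(r+1)B_r=-\bar ub_r'$, and (2.2). Thirdly, Laplace's formula (Szegő (1975), Theorem 8.21.2) together with (2.2) gives
$$b_r/\sqrt w\to0,\qquad b_r^2/w\to1\qquad\text{weak}^*\text{ in }L_\infty(0,1). \tag{2.4}$$

For ranks we use the following condition.

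**Condition (A).** The start $f_0$ is infinitely differentiable on $(0,1)^2$, and for some $\alpha\in(0,\frac12)$ and every $j\ge0$,
$$\bar u^j|\partial_u^jf_0|+\bar v^j|\partial_v^jf_0|\le C_j(\bar u\bar v)^{-\alpha}.$$

Under (A) the density $f$ obeys the same bounds, and so $\sigma^2<\infty$. It may be unbounded and may have zeros. Define the conditional hazard $\lambda(u|v)=f(u,v)/\int_u^1f(z,v)dz$, with $0/0=0$.

**Lemma 2.1** *Assume (A).*

*(a) If $|\chi(v)|\le C\bar v^{-1/4}$, then $h(u)=\int\chi(v)f(u,v)dv$ satisfies*
$$|h|\le C\bar u^{-\alpha/2},\qquad |h'|\le C\bar u^{-1-\alpha/2},\qquad |h''|\le C\bar u^{-2-\alpha}.$$
*The same holds with $u$ and $v$ interchanged.*

*(b) We have $f\lambda\le C\bar u^{-1-\alpha}\bar v^{-\alpha}$. Moreover, $\int f\lambda\,dv\le C\bar u^{-1-\alpha'}$ for some $\alpha'>0$ with $\alpha+\alpha'<\frac12$.*

**Proof.** Put $\Lambda=(\bar u\bar v)^{-\alpha}$. For $0<d\le\bar u/2$, Taylor's formula and $f\ge0$ give $d|\partial_uf|\le f+Cd^2\Lambda/\bar u^2$. The choice $d=c_0\bar u(f/\Lambda)^{1/2}$ yields Glaeser's inequality $\bar u|\partial_uf|\le C(f\Lambda)^{1/2}$. The bounds on $h$ and $h'$ now follow from the Cauchy–Schwarz inequality, since $\int f\,dv=1$ and $\int\bar v^{-1/2}\Lambda\,dv\le C\bar u^{-\alpha}$. The bound on $h''$ is immediate.

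For (b), fix an integer $q\ge1$. A polynomial $P$ of degree less than $q$ satisfies $\int_u^{u+d}|P|\ge c_1d|P(u)|$, with $c_1$ depending only on $q$. Applying this to the Taylor polynomial of $f(\cdot,v)$ gives
$$\int_u^{u+d}f(z,v)dz\ge c_1df(u,v)-Cd^{q+1}\Lambda\bar u^{-q}.$$
With $d=c_0\bar u(f/\Lambda)^{1/q}$ we get $f\lambda\le C\bar u^{-1}f^{1-1/q}\Lambda^{1/q}$. The first claim follows from $f\le C\Lambda$. The second follows from Hölder's inequality, with $\alpha'=\alpha/q$ and $q$ large. ■

### 2.2 Estimation

Let $\gamma_{rs}=Eb_r(U)b_s(V)$. We estimate $c_{rs}$ by $\hat c_{rs}=T_{rs}-\langle f_0,b_rb_s\rangle$, with two choices of $T_{rs}$.

*Case K (known marginals).* Here $T_{rs}=n^{-1}\sum_ib_r(U_i)b_s(V_i)$.

*Case R (ranks).* Let $R_i,R_i'$ be the ranks of $X_i,Y_i$. Let $\tilde b_r$ be the step function that equals the average of $b_r$ on each cell $((i-1)/n,i/n]$. Then
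$$T_{rs}=n^{-1}\sum_i\tilde b_r(R_i/n)\,\tilde b_s(R_i'/n).$$
This is the Fourier coefficient of the empirical checkerboard copula density. The plain scores $b_r(R_i/(n+1))$ are treated in Corollary 4.9.

In both cases the error is $e_{rs}=\hat c_{rs}-c_{rs}=T_{rs}-\gamma_{rs}$. We have $|\tilde b_r(u)|\le C\min\{\bar u^{-1/4},n/r\}$ and $\|\tilde b_r\|_2\le1$. Hence $|e_{rs}|\le2$ in case R.

Put $h_s(u)=\int b_s(v)f(u,v)dv$. Under (A), Lemma 2.1 and (2.3) give $|\gamma_{rs}|=|\int B_rh_s'|\le C/r$. Also $|T_{rs}|\le Cn/r$ in case R. By symmetry, under (A) in case R,
$$|e_{rs}|\le C/n\qquad\text{whenever }\max(r,s)>n^2. \tag{2.5}$$

## 3 Model selection, estimated density

### 3.1 Selection rule

Let $m_n\to\infty$ and $0<\Delta_n\to0$. In case R we also allow $m_n=\infty$. The rule of Kallenberg (2008b) selects
$$\hat J=\{(r,s):1\le r,s\le m_n,\ \hat c_{rs}^2\ge\Delta_n\},\qquad S=|\hat J|,$$
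and the estimated density is $\hat f=f_0+\sum_{\hat J}\hat c_{rs}b_rb_s$. We put
$$\mu_n=m_n\ \text{ in case K},\qquad \mu_n=\min(m_n,n)\ \text{ in case R}.$$

### 3.2 Variances of the coefficients

**Lemma 3.1** *Let $\sigma^2<\infty$ and $\sigma_{rs}^2=Eb_r^2(U)b_s^2(V)$. Then $\sigma_{rs}^2\le4\sigma^2$, and*
$$\lim_{\min(r,s)\to\infty}\sigma_{rs}^2=\sigma^2,\qquad \limsup_{\max(r,s)\to\infty}\sigma_{rs}^2\le2\sigma^2 .$$

**Proof.** The first bound is (2.2). By (2.4), the bounded functions $b_r^2(u)b_s^2(v)/\{w(u)w(v)\}$ converge to 1 when tested against product functions. They therefore do so against every integrable function, in particular against $w(u)w(v)f(u,v)$. Finally, $\sigma_{rs}^2\le2Eb_r^2(U)w(V)\to2\sigma^2$ as $r\to\infty$, and symmetrically in $s$. ■

For $\varepsilon>0$ and large $N$ and $C_N$, define
$$\nu_{rs}=\begin{cases}(1+\varepsilon)\sigma^2&\text{if }\min(r,s)>N,\\ 2(1+\varepsilon)\sigma^2&\text{if }\min(r,s)\le N<\max(r,s),\\ C_N&\text{if }\max(r,s)\le N.\end{cases}$$
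We always take $N$ and $C_N$ so large that $\nu_{rs}$ exceeds the variance under consideration by at least $\varepsilon\sigma^2/2$. Lemma 3.1 makes this possible for $\sigma_{rs}^2$, and for any array that is at most $\sigma_{rs}^2+o(1)$ as $\max(r,s)\to\infty$.

Summing over the three regions gives, for $\mu\ge1$ and $D\ge4\sigma^2(1+\varepsilon)^3\log\mu$,
$$\sum_{r,s\le\mu^{1+\varepsilon}}e^{-D/(2\nu_{rs})}\le\mu^{2+2\varepsilon}e^{-\frac{D}{2(1+\varepsilon)\sigma^2}}+2N\mu^{1+\varepsilon}e^{-\frac{D}{4(1+\varepsilon)\sigma^2}}+N^2e^{-\frac D{2C_N}}\le Ce^{-c_0D}. \tag{3.1}$$
The sharp factor 2 in (2.2) matters here. In the second region the variance is at most doubled, while the logarithm of the number of pairs is halved.

## 4 Theoretical results

### 4.1 Selecting the right dimension and the right coefficients

**Theorem 4.1** *Let $f$ be given by (2.1), and let $m_n\to\infty$ and $\Delta_n\to0$. Consider case K with $\sigma^2<\infty$, or case R under (A).*

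*(i) If*
$$\liminf_{n\to\infty}\frac{n\Delta_n}{\log\mu_n}>4\sigma^2, \tag{4.1}$$
*then $P(\hat J=J)\to1$.*

*(ii) If*
$$\limsup_{n\to\infty}\frac{n\Delta_n}{\log\mu_n}<4\sigma^2, \tag{4.2}$$
*then $P(S>L)\to1$, and $n\|\hat f-f\|_2^2\to\infty$ in probability.*

The proof rests on six lemmas. The first two deal with case K and the others with case R. We write $t=(r,s)$ and $\mathcal Q_m=\{(r,s):m/2<r,s\le m\}$.

**Lemma 4.2** *Let $\xi_t$, $t\in\mathcal T_n$, be random variables, with $|\mathcal T_n|\to\infty$. Let $\nu>0$, $0<\varepsilon<1$ and $\theta=(1-\varepsilon)(2\log|\mathcal T_n|)^{1/2}/\nu$. Suppose that, uniformly in $a\in[0,2]$ and $t\ne t'$,*
$$\log Ee^{a\theta\xi_t}=\tfrac12a^2\theta^2\nu^2+o(\theta^2),\qquad Ee^{\theta(\xi_t+\xi_{t'})}\le e^{\kappa_n}Ee^{\theta\xi_t}Ee^{\theta\xi_{t'}},$$
*where $\kappa_n\ge0$. Then $P(\max_t\xi_t\ge(1-\varepsilon)\theta\nu^2)\ge(1-o(1))e^{-\kappa_n}$.*

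**Proof.** Put $\pi_t=e^{\theta\xi_t}1\{|\xi_t-\theta\nu^2|\le\varepsilon\theta\nu^2\}/Ee^{\theta\xi_t}$. Chernoff's bound under the tilted measure, with $a=1\pm\varepsilon$, gives $E\pi_t\to1$ uniformly. For $t\ne t'$ we have $E\pi_t\pi_{t'}\le e^{\kappa_n}$. Moreover,
$$E\pi_t^2\le\sup\pi_t\le|\mathcal T_n|^{(1+2\varepsilon)(1-\varepsilon)^2+o(1)}=o(|\mathcal T_n|).$$
Now use $P(\sum\pi_t>0)\ge(E\sum\pi_t)^2/E(\sum\pi_t)^2$. ■

**Lemma 4.3** *In case K let $\sigma^2<\infty$, $m\to\infty$ and $\log m=o(n)$. Then $n\max e_{rs}^2/\log m\to4\sigma^2$ in probability, both for the maximum over $r,s\le m$ and for the maximum over $\mathcal Q_m$.*

**Proof.** For $\delta>0$ let $G=\{\bar u\ge\delta,\bar v\ge\delta,f\le1/\delta\}$ and $\sigma_G^2=Ew(U)w(V)1_G$. Then $\sigma_G\uparrow\sigma$ as $\delta\downarrow0$. Split $e_t=e_t^G+e_t'$ according to $b_rb_s=b_rb_s1_G+b_rb_s1_{G^c}$. Symmetrization, the maximal inequality for Rademacher sums and (2.2) give
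$$E\max_{r,s\le m}|e'_{rs}|\le C\{(\sigma^2-\sigma_G^2)\,n^{-1}\log m\}^{1/2}, \tag{4.3}$$
with $C$ absolute. It is therefore enough to treat $e_t^G$ and then let $\delta\downarrow0$.

The summands $\zeta_t=b_rb_s1_G-Eb_rb_s1_G$ are bounded uniformly in $t$. For $x=o(\sqrt n)$, Bernstein's inequality gives $P(\sqrt n|e_t^G|\ge x)\le2e^{-x^2/(2\nu_t)}$. The upper bound follows from (3.1).

For the lower bound, note that $E\zeta_t^2\to\sigma_G^2$ uniformly on $\mathcal Q_m$, by the argument of Lemma 3.1. Bessel's inequality gives
$$\sum_{t'}(E\zeta_t\zeta_{t'})^2\le\|f1_G\zeta_t\|_2^2\le C_\delta.$$
Hence a greedy choice yields $\mathcal T_n\subset\mathcal Q_m$ of size $m^{2-o(1)}$ on which distinct pairs have $|E\zeta_t\zeta_{t'}|\le(\log m)^{-2}$.

Apply Lemma 4.2 to $\xi_t=\sqrt ne_t^G$ with $\nu=\sigma_G$. In the expansions of the cumulant generating functions the remainders are $O(\theta^3/\sqrt n)=o(\log m)$, so we may take $\kappa_n=o(\log m)$. Thus
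$$\max_t\xi_t\ge\{2\sigma_G(1-\varepsilon)^2-o(1)\}\sqrt{\log m}$$
with probability at least $e^{-o(\log m)}$. By the bounded differences inequality, $\max_t\xi_t$ deviates from its mean by $x$ or more with probability at most $2e^{-x^2/C_\delta}$. So the same lower bound holds for the mean, and then with probability tending to one. ■

In Lemmas 4.4–4.7 we consider case R and assume (A). Put $h_r^*(v)=\int b_r(u)f(u,v)du$ and
$$\psi_{rs}(U,V)=b_r(U)b_s(V)-\gamma_{rs}+\int b_r'h_s(u)(1\{U\le u\}-u)du+\int b_s'h_r^*(v)(1\{V\le v\}-v)dv. \tag{4.4}$$

**Lemma 4.4** *For $r,s\le n^{1/20}$ we have $|\psi_{rs}|\le Cn^{3/20}$ and, w.o.p.,*
$$\Big|e_{rs}-n^{-1}\sum_i\psi_{rs}(U_i,V_i)\Big|\le n^{-2/3}.$$
*Further, $E\psi_{rs}^2\le\sigma_{rs}^2+o(1)$ as $\max(r,s)\to\infty$, and $E(\psi_{rs}-b_rb_s)^2\to0$ as $\min(r,s)\to\infty$.*

**Proof.** By (2.2) and (2.3), the first derivatives of $b_r(u)b_s(v)$ are $O(n^{3/20})$ and the second derivatives are $O(n^{1/4})$. This gives the bound on $\psi_{rs}$. It also shows that replacing $\tilde b$ by $b$ in $T_{rs}$ costs $O(n^{-17/20})$.

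Expand $b_r(R_i/n)b_s(R_i'/n)$ around $(U_i,V_i)$. By the Dvoretzky–Kiefer–Wolfowitz inequality the second order terms are $O(n^{-3/4}\log^2n)$ w.o.p. The first order terms are $V$-statistics, whose projections are the sample means of the two integrals in (4.4). Their diagonal and degenerate parts have $L_p(P)$-norm $O(n^{-17/20})$ for every $p$, see Serfling (1980), Section 5.2.2. This proves the approximation.

By partial integration, the first integral in (4.4) equals
$$-b_r(U)h_s(U)+\gamma_{rs}-\int b_rh_s'(u)(1\{U\le u\}-u)du .$$
By Minkowski's inequality and Lemma 2.1, the part $\bar u<\delta$ of the last integral has $L_2(P)$-norm $O(\delta^{1/4-\alpha/2})$. The remaining part is at most $C_\delta/r$, by another partial integration. It also tends to 0 as $s\to\infty$, uniformly in $r$, because $h_s'\to0$ pointwise by (2.4). Similarly, $\|b_rh_s\|_2^2\le2\int wh_s^2\to0$ as $s\to\infty$, by dominated convergence.

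The second integral in (4.4) is symmetric to the first. Hence
$$\psi_{rs}-b_r(U)\{b_s(V)-h_s(U)\}\to0\quad\text{in }L_2(P)\text{ as }r\to\infty,$$
uniformly in $s$. Since $h_s(U)=E(b_s(V)|U)$, both remaining claims follow. ■

For higher degrees we use a martingale. Let
$$\eta=(1-2\alpha)/10,\qquad k=\lceil n^\eta\rceil,\qquad \mathcal I=(k/n,1-k/n].$$
For $t=(r,s)$ define the following, adding an index $t$ when needed:
$$\varphi=\tilde b_r1_{\mathcal I},\qquad \chi=\tilde b_s1_{\mathcal I},\qquad h(u)=\int\chi(v)f(u,v)dv,$$
$$A(u)=\varphi\big(n^{-1}(1+\#\{j:U_j<u\})\big),\qquad \beta_j=\chi(R_j'/n).$$
All of these are bounded by $C(n/k)^{1/4}$.

Consider the filtration in $u$ generated by all of $V_1,\dots,V_n$ and by the processes $N_j(u)=1\{U_j\le u\}$. The process $A$ is predictable, and $N_j$ has intensity $\ell_j(u)=1\{U_j\ge u\}\lambda(u|V_j)$. Given the $V$'s, the $\ell_j$ are independent, $\int\ell_j$ is standard exponential, and $\ell_j(u)$ has mean $f(u,V_j)$ and second moment $f(u,V_j)\lambda(u|V_j)$. Therefore
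$$M_t=n^{-1/2}\sum_j\int_0^1A(u)\{\beta_j-h(u)\}\{dN_j(u)-\ell_j(u)du\}$$
is the final value of a martingale with jumps at most $Ck^{-1/2}$.

We use two facts on uniform order statistics. Both follow from the representation of spacings by exponential variables. Put $U_{(0)}=0$ and $U_{(n+1)}=1$. For every $c$ there is an event $\Omega$ of probability $1-O(n^{-c})$ on which, for all $i<j$,
$$\Big|U_{(j)}-U_{(i)}-\frac{j-i}{n+1}\Big|\le \frac Cn\big\{\sqrt{(j-i)\log n}+\log n\big\}, \tag{4.5}$$
and likewise for the $V$'s. On $\Omega$ we have, for $u\in\mathcal I$,
$$|U_{(\lceil nu\rceil)}-u|\le C(\bar u\,n^{-1}\log n)^{1/2}=o(\bar u).$$
In particular $|A(u)|\le C\bar u^{-1/4}$ for all $u$, and $|\beta_j|\le C\bar V_j^{-1/4}$. Secondly, for nonrandom $z_i$ with $\sum z_i^2\le n$, w.o.p.
$$\Big|\sum_{i=1}^n z_i(U_{(i)}-U_{(i-1)}-n^{-1})\Big|\le n^{-2/5}. \tag{4.6}$$

We also use the following consequence of the Fuk–Nagaev inequality of Einmahl and Li (2008). For independent centered $Z_j$ in a separable Banach space, $p>2$ and $x>0$,
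$$P\Big(\big\|\sum Z_j\big\|\ge2E\big\|\sum Z_j\big\|+x\Big)\le\exp\Big(-\frac{x^2}{3\sum E\|Z_j\|^2}\Big)+C_px^{-p}\sum E\|Z_j\|^p. \tag{4.7}$$

**Lemma 4.5** *For every $\varepsilon>0$, uniformly in $r>n^{1/20}$ and $s\ge1$, w.o.p.*
$$|\sqrt n\,e_t-M_t|\le\varepsilon\sqrt{\log n}.$$

**Proof.** Fix $c$. We discard events of probability $O(n^{-c})$, among them the complement of $\Omega$.

*Step 1: trimming.* Let $T^*=n^{-1}\sum_jA(U_j)\beta_j$ and $\gamma^*=\int\varphi h$. Call $\min(i,n+1-i)$ the depth of the rank $i$. The difference $n(T_t-T^*)$ consists of at most $4k$ terms. A term whose two ranks have depths $d,d'$ is at most $C\sqrt n(dd')^{-1/4}$. So the terms with $\max(d,d')>k^4$ contribute $O(\sqrt n)$ together.

Each other term comes from an observation with $\bar U_j,\bar V_j\le2k^4/n$. By (A), the expected number of such observations is at most $Cn(k^4/n)^{2-2\alpha}\le Cn^{-2\eta}$. Their number is therefore bounded by a constant, with probability $1-O(n^{-c})$. Thus $T_t-T^*=O(n^{-1/2})$.

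Next, let $g$ satisfy the bounds for $h$ in Lemma 2.1(a). Moving the cell averaging from $b_r$ to $g$ gives
$$\Big|\int(\varphi-b_r)g\Big|\le C\int_{\mathcal I^c}\bar u^{-1/4-\alpha/2}du+\frac Cn\int_{\mathcal I}\bar u^{-5/4-\alpha/2}du\le C(k/n)^{3/4-\alpha/2}.$$
This is $o(n^{-1/2})$, because $(1-\eta)(\frac12+\frac52\eta)>\frac12$. Using it once in each variable shows that $\gamma^*-\gamma_t=o(n^{-1/2})$.

*Step 2: decomposition.* By the definition of $M_t$,
$$n(T^*-\gamma^*)=\sqrt nM_t+\int\varphi Z_0+\int A\,(Z_1+Z_2-Z_3), \tag{4.8}$$
where
$$Z_0(u)=n\{h(U_{(\lceil nu\rceil)})-h(u)\}1_{\mathcal I}(u),\qquad Z_1(u)=\sum_j\beta_jf(u,V_j)-nh(u),$$
$$Z_2(u)=\sum_j\beta_j\{\ell_j(u)-f(u,V_j)\},\qquad Z_3(u)=h(u)\sum_j\{\ell_j(u)-1\}.$$
We show that the four integrals are $o(\sqrt{n\log n})$.

Let $\mathcal A_n$ be the class of functions $a$ with
$$|a(u)|\le C\min\{\bar u^{-1/4},(n/k)^{1/4}\},\qquad \sup_u\Big|\int_0^ua\Big|\le n^{-1/30}.$$
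By (2.3) the primitive of $\varphi$ is $O(1/r)$, so $\varphi\in\mathcal A_n$ for large $n$. Applying (4.6) to partial sums, we may assume $A\in\mathcal A_n$ as well. Define
$$|z|_n=\sup_{a\in\mathcal A_n}\Big|\int az\Big|,\qquad \|z\|_*=\int\bar u^{-1/4}|z(u)|du .$$
Then $|z|_n\le C\|z\|_*$, and $|z|_n\to0$ for every step function $z$. Consequently,
$$|z|_n\to0\ \text{ uniformly on }\|\cdot\|_*\text{-compact sets}. \tag{4.9}$$

*Step 3: the terms $Z_0$ and $Z_1$.* By (4.5) and Lemma 2.1(a), the functions $Z_0/\sqrt{n\log n}$ are bounded by $C\bar u^{-1/2-\alpha/2}$, which has finite $\|\cdot\|_*$-norm. By the same two results they are asymptotically equicontinuous on compact subsets of $(0,1)$. Along any sequence of degrees and of outcomes in $\Omega$ they are thus relatively compact. By (4.9), $|Z_0|_n=o(\sqrt{n\log n})$ uniformly.

With $g(v)=\int A(u)f(u,v)du$ we have
$$\int AZ_1=n\int\chi(v)\{g(V_{(\lceil nv\rceil)})-g(v)\}dv,\qquad |g'(v)|\le|\partial_vf(\cdot,v)|_n .$$
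The last quantity is at most $C\bar v^{-1-\alpha/2}$ by Lemma 2.1(a). It tends to 0 locally uniformly by (4.9), since $v\mapsto\partial_vf(\cdot,v)$ is $\|\cdot\|_*$-continuous. Now (4.5) and dominated convergence, with majorant $\bar v^{-3/4-\alpha/2}$, give $\int AZ_1=o(\sqrt{n\log n})$.

*Step 4: the terms $Z_2$ and $Z_3$.* We apply (4.7) with the seminorm $|\cdot|_n$ and $x=\varepsilon\sqrt{n\log n}$. For $Z_2$ we do so conditionally on the $V$'s. Every summand has seminorm at most $C(n/k)^{1/2}(1+\int\ell_j)$. Hence the last term of (4.7) is $O(nk^{-p/2})$, which is $O(n^{-c})$ for large $p$. It remains to show that the sums have expected seminorm $O(\sqrt n)$, and that the second moments of the summands add up to $o(n)$.

For $Z_3$, Lemma 2.1 gives
$$E|Z_3|_n\le C\int\bar u^{-1/4-\alpha/2}(n\bar u^{-1-\alpha'})^{1/2}du\le C\sqrt n .$$
Minkowski's inequality and the same integral show that $E\|\bar u^{-\alpha/2}(\ell_1-1)\|_*^2<\infty$. The functions $h$ are bounded by $C\bar u^{-\alpha/2}$ and are locally equi-Lipschitz. So, almost surely, the functions $h(\ell_1-1)$ form a relatively compact set. By (4.9) and dominated convergence, $E|h(\ell_1-1)|_n^2\to0$ uniformly in $h$.

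For $Z_2$, (4.5) gives $\sum_j\beta_j^2\bar V_j^{-\alpha}\le Cn$. By Lemma 2.1(b),
$$E(|Z_2|_n\mid V_1,\dots,V_n)\le C\int\bar u^{-1/4}(n\bar u^{-1-\alpha})^{1/2}du\le C\sqrt n .$$
Let $q_n(v)=E(|\ell_1-f(\cdot,v)|_n^2\mid V_1=v)$. Minkowski's inequality gives $q_n(v)\le C\bar v^{-\alpha}$, and (4.9) gives $q_n(v)\to0$. For fixed $\delta>0$,
$$\frac1n\sum_j\beta_j^2q_n(V_j)\le C\delta^{1/2-\alpha}+\frac{C_\delta}n\sum_jq_n(V_j)1\{\bar V_j\ge\delta\}.$$
The last sum has bounded i.i.d. terms whose mean tends to 0. By Hoeffding's inequality, the left-hand side is w.o.p. smaller than any given positive number. This completes the proof. ■

For a large constant $K$ put $\delta_n=\lceil n(\log n)^{-K}\rceil/n$ and $\mathcal I_0=(\delta_n,1-\delta_n]$. Define
$$\Gamma_{tt'}=\iint_{\mathcal I_0^2}\varphi_t(u)\varphi_{t'}(u)\{\chi_t(v)-h_t(u)\}\{\chi_{t'}(v)-h_{t'}(u)\}f(u,v)\,du\,dv .$$

**Lemma 4.6** *If $K$ is large enough, the predictable covariations satisfy, w.o.p.,*
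$$|\langle M_t,M_{t'}\rangle-\Gamma_{tt'}|\le(\log n)^{-2}.$$
*Uniformly in $t$, we have $\Gamma_{tt}\le\sigma_{rs}^2+o(1)$ and $\Gamma_{tt}\le C(n/r)^2$. If all four degrees lie in $(n^{1/20},n^{1-\varepsilon}]$, then*
$$\Gamma_{tt'}=\iint_{\mathcal I_0^2}b_rb_{r'}(u)\,b_sb_{s'}(v)f(u,v)\,du\,dv+o((\log n)^{-2}). \tag{4.10}$$

**Proof.** We have
$$\langle M_t,M_{t'}\rangle=n^{-1}\sum_j\int A_tA_{t'}(\beta_{tj}-h_t)(\beta_{t'j}-h_{t'})\ell_j\,du.$$
First consider the part in which $R_j'/n$, or the argument of $\varphi$ in the definition of $A(u)$, lies outside $\mathcal I_0$. On $\Omega$ this part is bounded by the average of the i.i.d. variables
$$C\int\min\{\bar u^{-1/2}(\bar V_j^{-1/2}+\bar u^{-\alpha}),\,n/k\}\,1\{\min(\bar u,\bar V_j)\le2\delta_n\}\,\ell_j(u)du .$$
The variable $\bar U^{-1/2}(\bar V^{-1/2}+\bar U^{-\alpha})$ has a finite moment of some order above 1. By Hölder's inequality the displayed variables therefore have mean $O(\delta_n^{c_0})$. They are w.o.p. at most $C(n/k)\log^2n$. By Bernstein's inequality their average is w.o.p. $O(\delta_n^{c_0}+k^{-1}\log^4n)$, which is $O((\log n)^{-3})$ for large $K$.

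The rest is a sum of four terms of the form
$$\int\varphi_0\big(n^{-1}(1+\#\{j:U_j<u\})\big)\,g(u)\,\frac1n\sum_j\chi_0(R_j'/n)\ell_j(u)\,du .$$
Here $\varphi_0,\chi_0$ are nonrandom, constant on cells and zero outside $\mathcal I_0$, and $g$ is $1$, $-h_t$, $-h_{t'}$ or $h_th_{t'}$. On $\Omega$ only $\bar u,\bar V_j\ge\delta_n/2$ contribute. In that region $\varphi_0,\chi_0,g,g',f\lambda,f$ and the first derivatives of $f$ are bounded by a power of $\log n$.

We make three replacements, each with error $O(n^{-1/3})$.

1. Replace $\ell_j(u)$ by $f(u,V_j)$. This is justified by (4.7) in $L_1\{\bar u\ge\delta_n/2\}$, conditionally on the $V$'s, with $x=n^{3/5}$.
2. Replace $n^{-1}\sum_j\chi_0(R_j'/n)f(u,V_j)$ by $\int\chi_0(v)f(u,v)dv$, using (4.5).
3. The term now equals $\sum_i\varphi_0(i/n)\int_{U_{(i-1)}}^{U_{(i)}}g_0$, where $g_0$ is nonrandom, and $g_0$ and $g_0'$ are bounded by a power of $\log n$. Replace it by $\int\varphi_0g_0$, using (4.5) and (4.6).

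The four resulting integrals add up to $\Gamma_{tt'}$.

Since $h(U)=E(\chi(V)|U)$, we have $\Gamma_{tt}\le\iint\tilde b_r^2\tilde b_s^2f\le C(n/r)^2$. Let $\tilde f$ be the average of $f$ over products of cells. Jensen's inequality gives
$$\iint\tilde b_r^2\tilde b_s^2f\le\iint b_r^2b_s^2\tilde f\le\sigma_{rs}^2+4\iint w(u)w(v)|\tilde f-f|.$$
The last term tends to 0 by dominated convergence, as $\tilde f\le C(\bar u\bar v)^{-\alpha}$.

Finally, on $\mathcal I_0$ we have $|\tilde b_r-b_r|\le C\delta_n^{-3/4}r/n$. The primitive of $\tilde b_s$ interpolates $B_s$ linearly, so by (2.3) it is at most $C(\bar v/s)^{1/2}$ in absolute value. Partial integration then gives $|h(u)|\le Cs^{-1/2}\bar u^{-\alpha}$. These two bounds prove (4.10). ■

**Lemma 4.7** *Let $\varepsilon>0$.*

*(a) For every $c>0$, all large $n$, all $r,s\le\min(m_n,n^2)$ and all $x\ge\sigma\sqrt{\log\mu_n}$,*
$$P(\sqrt n|e_{rs}|\ge x)\le Ce^{-x^2/(2\nu_{rs})}1\{r,s\le\mu_n^{1+\varepsilon}\}+Cn^{-c}. \tag{4.11}$$

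*(b) Let $m\to\infty$, where for each $n$ either $m\le n^{1/20}$ or $2n^{1/20}\le m\le n^{1-\varepsilon}$. Then*
$$\max_{\mathcal Q_m}\sqrt n|e_{rs}|\ge(2\sigma-o_P(1))\sqrt{\log m}.$$

**Proof.** Let $M=\theta M_t+\theta'M_{t'}$ with $|\theta|,|\theta'|\le C\log n$. Its integrands $H_j$ satisfy $|H_j|\le Ck^{-1/2}\log n$. Put
$$\Psi=\sum_j\int(e^{H_j}-1-H_j)\ell_j\,du=\tfrac12\{1+O(k^{-1/2}\log n)\}\langle M\rangle. \tag{4.12}$$
Then $e^{M-\Psi}$ is the final value of a positive local martingale starting at 1. In particular its mean is at most 1.

(a) It suffices to take $x\le\log n$, because at $x=\log n$ the bound is already $O(n^{-c})$. For $r,s\le n^{1/20}$, use Lemma 4.4 and Bernstein's inequality.

Otherwise we may assume by symmetry that $r\ge s$ and $r>n^{1/20}$. Then $\log n\le20\log\mu_n$. By Lemma 4.5, w.o.p. $\sqrt ne_t$ differs from $M_t$ by an arbitrarily small multiple of $x$. By Lemma 4.6, w.o.p. $\langle M_t\rangle\le\sigma_t^2+o(1)$. For $\nu$ bounded away from 0 and $\infty$ and $x'\le\log n$, (4.12) with $\theta=\pm x'/\nu$ gives
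$$P(|M_t|\ge x',\langle M_t\rangle\le\nu)\le4e^{-x'^2/(2\nu)}.$$
The margin in $\nu_{rs}$ absorbs the small errors, which proves (4.11) for $r\le\mu_n^{1+\varepsilon}$.

If $r>\mu_n^{1+\varepsilon}$, then $\mu_n=n$, and w.o.p. $\langle M_t\rangle\le2(\log n)^{-2}$. Taking $\theta=\pm\log n$ gives the bound $O(n^{-c})$.

(b) We treat the two ranges separately. Let $m\le n^{1/20}$. On $\mathcal Q_m$ the variables $\psi_{rs}-(b_rb_s-\gamma_{rs})$ are centered, are bounded by $Cn^{3/20}$, and have variance $o(1)$. By Bernstein's inequality, the maximum of their sums is $o_P(\sqrt{n\log m})$. The claim follows from Lemmas 4.3 and 4.4.

In the second range, (4.10) and Lemma 3.1 give $\Gamma_{tt}\to\sigma^2$ uniformly on $\mathcal Q_m$. By Bessel's inequality, the squares of the integrals in (4.10), summed over $t'$, are at most $\sup_{\mathcal I_0^2}f^2$. This is bounded by a power of $\log n$. So there is $\mathcal T_n\subset\mathcal Q_m$ of size $m^{2-o(1)}$ on which $|\Gamma_{tt'}|\le2(\log n)^{-2}$ for $t\ne t'$.

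Stop each martingale when its predictable variation reaches $2\sigma^2$. W.o.p. this changes none of them. For the stopped martingales and $\theta,\theta'=O(\sqrt{\log n})$ we have $\Psi\le C\log n$. Applying (4.12) to $2M$ shows that the exponential local martingale has second moments at most $n^C$, at all stopping times. Hence it has mean 1.

Write $Ee^M=E(e^{M-\Psi}e^{\Psi})$. Use Lemma 4.6, and the Cauchy–Schwarz inequality on its exceptional event. This gives
$$\log Ee^M=\tfrac12(\theta^2\Gamma_{tt}+2\theta\theta'\Gamma_{tt'}+\theta'^2\Gamma_{t't'})+o(1).$$
So Lemma 4.2 applies with $\nu=\sigma$ and $\kappa_n=o(1)$. Lemma 4.5 transfers its conclusion to $e_t$. ■

**Proof of Theorem 4.1.** For large $n$ we have $J\subset\{1,\dots,m_n\}^2$ and $2\sqrt{\Delta_n}\le\min_J|c_{rs}|$. Then
$$\max_{r,s\le m_n}e_{rs}^2<\Delta_n\quad\text{implies}\quad\hat J=J. \tag{4.13}$$

(i) In case K, (4.1) and $\Delta_n\to0$ force $\log m_n=o(n)$, and Lemma 4.3 applies. In case R, combine (2.5), (4.11) and (3.1), with $\varepsilon$ small and $D=n\Delta_n$.

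(ii) We can choose $m\le m_n$ such that $m\to\infty$, $\limsup n\Delta_n/\log m<4\sigma^2$, and the hypotheses of Lemma 4.3 or Lemma 4.7(b) hold. In case K this uses $n\Delta_n=o(n)$. In case R, truncate $m_n$ at $n^{1-\varepsilon}$ for a small $\varepsilon$, and halve it if necessary.

Eventually $\mathcal Q_m$ is disjoint from $J$. With probability tending to one, it contains a selected pair with $ne_{rs}^2\ge\sigma^2\log m$. Also, all of $J$ is selected with probability tending to one, because $e_{rs}\to0$ in probability for fixed $(r,s)$. Both assertions follow. ■

### 4.2 Model error, stochastic error

Even if $J$ were known, the quadratic error would be $\sum_Je_{rs}^2$. We now ask when selection adds nothing to its expectation, to first order. We say that $f$ is *positive at a corner* if, for some $z_0>0$, it is bounded away from 0 on $\bigcup_{0<z<z_0}[z,2z]^2$, or on the mirror image of this set at another corner.

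**Theorem 4.8** *Let $f$ be given by (2.1), let $m_n\to\infty$ and $\Delta_n\to0$, and assume (4.1).*

*(a) In case R under (A), for arbitrary $m_n$, including $m_n=\infty$,*
$$nE\|\hat f-f\|_2^2\to\sum_{(r,s)\in J}E\psi_{rs}^2 .$$

*(b) In case K, if $f_0\in L_{2+\delta}$ for some $\delta>0$ and $m_n=o(n\sqrt{\Delta_n})$,*
$$nE\|\hat f-f\|_2^2\to\sum_{(r,s)\in J}\operatorname{var}\big(b_r(U)b_s(V)\big).$$

*(c) In case K, if $f$ is positive at a corner and $m_n/(n\sqrt{\Delta_n})\to\infty$, then $nE\|\hat f-f\|_2^2\to\infty$.*

*In (a) and (b) we also have $P(\hat J\ne J)\le Ce^{-c_0n\Delta_n}+O(n^{-c})$ for every $c>0$.*

**Proof.** We first show that in (b) the bound (4.11) holds for all $r,s\le m_n$ and $x\ge\sqrt{n\Delta_n}$. Let $\zeta=\pm\{b_r(U)b_s(V)-\gamma_{rs}\}$, so that $|\zeta|\le4m_n+2$. By (2.2) and Hölder's inequality, $E|\zeta|^p\le C$ for some $p\in(2,3]$. Put
$$y=\sqrt nx,\qquad \theta=\min\{y/(n\nu_{rs}),\,2cy^{-1}\log n\}.$$
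Since $y\ge n\sqrt{\Delta_n}\ge\sqrt n$, we have $\theta|\zeta|=o(\log n)$ and $\theta\le2cn^{-1/2}\log n$. The inequality $e^z\le1+z+z^2/2+|z|^pe^{|z|}$ gives
$$n\log Ee^{\theta\zeta}\le\tfrac12n\theta^2\nu_{rs}+n^{1-p/2+o(1)}.$$
Hence the sum of $n$ independent copies of $\zeta$ reaches $y$ with probability at most
$$2e^{-\theta y/2}=2\max\{e^{-x^2/(2\nu_{rs})},n^{-c}\}.$$

In both (a) and (b), at most $n^4$ pairs can have $e_{rs}^2\ge\Delta_n$; in (a) this uses (2.5). Moreover, $ne_{rs}^2\le Cn^3$. Integrating (4.11) and using (3.1) gives, for every $c$,
$$nE\sum_{r,s\le m_n}e_{rs}^2\,1\{e_{rs}^2\ge\Delta_n\}\le Ce^{-c_0n\Delta_n}+O(n^{-c}). \tag{4.14}$$
Together with (4.13) this proves the bound on $P(\hat J\ne J)$.

For large $n$, a pair in $J$ that is not selected has $|e_{rs}|\ge|c_{rs}|/2\ge\sqrt{\Delta_n}$. Hence
$$\Big|\,\|\hat f-f\|_2^2-\sum_Je_{rs}^2\Big|\le4\sum_{r,s\le m_n}e_{rs}^2\,1\{e_{rs}^2\ge\Delta_n\}. \tag{4.15}$$
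Now (b) follows at once. Part (a) follows from Lemma 4.4 and $|e_{rs}|\le2$.

For (c), assume that the corner is $(0,0)$, and note that (4.1) requires $\sigma^2<\infty$. Put $y=n\sqrt{\Delta_n}$, so that $y^2/n\to\infty$. Let $z=a/y^2$, with a small constant $a>0$, and let $Q=[z,2z]^2$.

The Christoffel function estimate for the Legendre weight (Nevai (1979), Section 6.3) states that $\sum_{r=0}^mb_r(u)^2\ge c_0m\bar u^{-1/2}$ for $\bar u\ge m^{-2}$. It applies on $[z,2z]$, since $zm_n^2\to\infty$. Combined with (2.2), it shows that at each such $u$ a fixed fraction of the degrees $r\le m_n$ have $b_r(u)^2\ge c_1z^{-1/2}$. Thus, for small $a$, at each point of $Q$ at least $c_0m_n^2$ pairs outside $J$ satisfy $|b_r(u)b_s(v)|\ge3y$.

Fix a pair outside $J$ and an index $i$, and consider two independent events.

- The first is that $(U_i,V_i)\in Q$ and $|b_r(U_i)b_s(V_i)|\ge3y$.
- The second is that no other observation lies in $Q$, and that the centered sum of $b_rb_s$ over the other observations is at most $y$ in absolute value.

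The second event has probability at least $1-nz-4\sigma^2n/y^2\ge\frac12$. If both occur, then $n|e_{rs}|\ge y$ and the pair is selected. The intersections are disjoint for different $i$. Summing over $i$ and over the pairs, and using $P(Q)\ge c_1z^2$, we get
$$nE\|\hat f-f\|_2^2\ge n\Delta_n\cdot c_0\,n\,m_n^2\,y^{-4}=c_0\,m_n^2/y^2\to\infty. \qquad ■$$

The next result covers three modifications that occur in practice.

**Corollary 4.9**

*(a) Assume (A) and $m_n^2\log m_n=o(n)$. Then Theorems 4.1 and 4.8(a) also hold for*
$$T_{rs}=n^{-1}\sum_ib_r\Big(\frac{R_i}{n+1}\Big)b_s\Big(\frac{R_i'}{n+1}\Big).$$

*(b) In case R under (A), fix $\kappa>4$ and use the penalty*
$$\hat\Delta_n=\kappa\hat\sigma^2\,\frac{\log\mu_n}n,\qquad \hat\sigma^2=\frac1n\sum_iw\Big(\frac{R_i}{n+1}\Big)w\Big(\frac{R_i'}{n+1}\Big).$$
*Then $P(\hat J=J)\to1$, and the limit in Theorem 4.8(a) is unchanged.*

*(c) In the setting of Theorem 4.8(a) or (b), replace $f_0$ in $\hat c_{rs}$ and $\hat f$ by an estimator $\hat f_0$ with $E\|\hat f_0-f_0\|_2^2=O(n^{-1})$. Then $P(\hat J=J)\to1$ and $E\|\hat f-f\|_2^2=O(n^{-1})$.*

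**Proof.** (a) Put $m=m_n$ and $u_i=i/(n+1)$. By (2.2) and (2.3), for $r\le m$ both scores at rank $i$ are at most $C(\bar u_i+m^{-2})^{-1/4}$ in absolute value. They differ by at most $Cmn^{-1}(\bar u_i+m^{-2})^{-3/4}$. By Hölder's inequality, the two versions of $T_{rs}$ differ by at most
$$Cmn^{-2}\sum_i(\bar u_i+m^{-2})^{-1}\le Cmn^{-1}\log m=o\big(\sqrt{n^{-1}\log m}\big).$$
For fixed $(r,s)$ they differ by $O(n^{-1})$. Since (4.1) and (4.2) are strict inequalities, the conclusions carry over.

(b) We always have $4/\pi^2\le\hat\sigma^2\le C\log n$, the upper bound by the Cauchy–Schwarz inequality. Truncating $w$ at a large level makes it Lipschitz. The inequalities of Hoeffding and of Dvoretzky–Kiefer–Wolfowitz then give $\hat\sigma^2\ge\sigma^2-\varepsilon$ w.o.p., for each $\varepsilon>0$.

So w.o.p. $\hat\Delta_n$ lies between a nonrandom penalty satisfying (4.1) and $Cn^{-1}\log^2n$. On this event, (4.13) and (4.15) hold with the nonrandom penalty in place of $\Delta_n$. Off it, the loss is at most $Cn^4$ by (2.5).

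(c) The errors become $e_{rs}-d_{rs}$, where $\sum d_{rs}^2\le\|\hat f_0-f_0\|_2^2$. For $0<\varepsilon<1$,
$$(e-d)^21\{(e-d)^2\ge\Delta_n\}\le(1-\varepsilon)^{-2}e^21\{e^2\ge(1-\varepsilon)^2\Delta_n\}+\varepsilon^{-2}d^2 .$$
Apply (4.14) with the penalty $(1-\varepsilon)^2\Delta_n$ and $\varepsilon$ small, and then (4.15). For the selection, note that $\sup|d_{rs}|=o_P(\sqrt{\Delta_n})$. ■

Under (A), the conditions (1.1) imply the growth condition in part (a). In part (c) the estimator must converge to the start in (2.1). An estimator designed for the uncontaminated parametric family need not do so, and we do not construct one here.

**Remark 4.1** Kallenberg (2008b) also treats $f_0\in L_2$, where $\sigma^2$ may be infinite. The sufficient conditions can be relaxed there too. For every copula density, (2.2) and the Cauchy–Schwarz inequality give
$$E\max_{r,s\le m}b_r^2(U)b_s^2(V)\le C\int(\bar u+m^{-2})^{-1}du\le C\log m .$$
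As in (4.3), it follows that $E\max_{r,s\le m}|e_{rs}|\le Cn^{-1/2}\log m$ in case K. Thus $\Delta_n\to0$ and $n\Delta_n/(\log m_n)^2\to\infty$ give $P(\hat J=J)\to1$, with no further condition on $f$ or $m_n$. We do not claim that this condition is sharp.

## 5 Application

We check the conditions for the two starts used by Kallenberg (2008b), and compare some penalties.

The uniform start satisfies (A), as does every start that is smooth on the closed square. Since $f$ is then continuous, it is positive at a corner unless it vanishes at all four corners. Under independence $\sigma^2=1$, and the critical penalty is $4n^{-1}\log\mu_n$.

For the Gaussian start with $|\rho|<1$, put $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$. Then
$$f_0(u,v)=\frac1{\sqrt{1-\rho^2}}\exp\Big\{\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\Big\}\le C(\bar u\bar v)^{-|\rho|/(1+|\rho|)},$$
because $\bar u\le e^{-x^2/2}$. The derivative $\partial_u^jf_0$ equals $f_0\,\Phi'(x)^{-j}$ times a polynomial in $x$ and $y$, and $\Phi'(x)\ge c_0\bar u$. Hence (A) holds for every $\alpha$ between $|\rho|/(1+|\rho|)$ and $\frac12$. If $\rho\ne0$, then $f_0$ tends to infinity along the corner set at one of the corners, so $f$ is positive there. For this start, therefore, the rank version attains the rate $n^{-1}$ under (4.1) for all $m_n$. The version with known marginals loses it when $m_n/(n\sqrt{\Delta_n})\to\infty$.

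Theorem 4.1 also settles when Schwarz's penalty $n^{-1}\log n$ is large enough. For $m_n=\lfloor n^a\rfloor$ with $0<a\le1$, it is consistent if $a<1/(4\sigma^2)$ and inconsistent if $a>1/(4\sigma^2)$. For the choice $m_n\sim\log n$ suggested in Kallenberg (2008b), the critical penalty is only $4\sigma^2n^{-1}\log\log n$. This is smaller, by a factor of order $\log n$, than the penalty $n^{-1}(\log n)(\log m_n)$ proposed there.

As a numerical illustration, take the density fitted with a uniform start to the $n=1500$ insurance claims in that paper, where $m_n=10$. Its terms are $(1,1)$, $(2,2)$, $(1,2)$ and $(2,3)$, with $\hat c_{22}=0.2185$. Since $\int b_rw=0$ for odd $r$ and $\int b_2w=\sqrt5/4$, this density has
$$\sigma^2=1+\tfrac5{16}\cdot0.2185\approx1.068.$$
The critical penalty is then about $0.0066$. It lies between Schwarz's value $0.0049$ and the value $0.0112$ used in that analysis. As our results are asymptotic, this comparison is only indicative.
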